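# When the Elimination of Monomials Is a Complete Facial Reduction for Sparse SOS Representations

Claude

*Autonomous unpublished manuscript*

**Abstract** The elimination method EEM of Waki and Muramatsu deletes monomials from the multipliers of a weighted sum-of-squares representation. It is a partial facial reduction, with no guarantee that the reduced semidefinite program (SDP) has an interior feasible solution. We obtain such guarantees, for almost every representable polynomial with a prescribed support, under one assumption: each monomial of a constraint is a square times a monomial which is itself a constraint. Over the nonnegative orthant this can be arranged by adding redundant constraints.

Under this assumption we give a stronger elimination method. It reaches the minimal face, in the least possible number of facial reduction steps, unless the logarithms of the coefficient magnitudes lie in finitely many slabs. It runs in polynomial time if each constraint has at most one positive term, and it reduces to stochastic mean-payoff games in general. Under the same assumption, EEM is optimal among eliminations that read only supports and signs, and a polynomial-time test decides whether it is complete for all coefficients with the given signs. Without the assumption, the two corresponding decision problems are NP-hard and coNP-hard.

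**Keywords:** Semidefinite programming, polynomial optimization, sums of squares, facial reduction algorithm, singularity degree, tropical geometry

## 1. Introduction

A polynomial $f$ is nonnegative on the set $\{x\in\mathbb R^n\mid f_1(x)\ge0,\dots,f_m(x)\ge0\}$ if

$$f=\sum_{j=1}^m f_j\sigma_j \tag{1.1}$$

for some sums of squares (SOS) $\sigma_j$. Once a set of monomials is fixed for each $\sigma_j$, the search for (1.1) is an SDP, as in Lasserre's relaxation of a polynomial optimization problem (POP) [10]. Monomials which occur in no representation enlarge this SDP and deprive it of interior feasible solutions.

Kojima, Kim and Waki [8] gave a rule for deleting such monomials when $m=1$ and $f_1=1$. Waki and Muramatsu [20] extended it to (1.1) under the name EEM. They proved that EEM returns the smallest monomial sets reachable by its own rule [20, Theorem 3.3], and that its steps are steps of the facial reduction algorithm of Borwein and Wolkowicz [3], see [20, Theorem 6.2]. Their concluding remarks leave open how to tell beforehand whether the reduced SDP has an interior feasible solution.

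Permenter and Parrilo [14, 15] later found further reductions by linear and second-order cone programming. These reductions are again partial. Interior solutions are known to exist when a quadratic ball or box constraint is present [5, 6], and in that case nothing can be deleted. For a box or simplex given by linear inequalities, the unreduced relaxation of an objective of degree less than $2r$ has no interior solution at order $r$; compare [5, Remark 3.3].

The first contribution of this paper is an elimination method with a bound from both sides on the minimal face (Theorem 3.3). Under Assumption 2.2, which is the assumption stated in the abstract, it deletes everything that EEM deletes. The two bounds coincide unless the logarithms of the coefficient magnitudes lie in finitely many slabs. Outside these slabs, for almost every representable $f$, the method is a complete facial reduction and its number of iterations is the singularity degree [19].

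The second contribution answers the question from [20] at the level of supports and signs, which is all that EEM reads. For arbitrary constraints we give a polynomial-time sufficient test for EEM to be complete. Under Assumption 2.2, the test is also necessary for completeness with all coefficients of the given signs. Moreover, the output of EEM is then the smallest among *all* monomial sets valid for those signs (Theorem 4.2). Under the same assumption, the test always succeeds for a class that includes the unit box, the simplex, packing constraints and covering constraints (Theorem 4.3). Section 5 shows that the restrictions in these results cannot simply be dropped.

Our tools come from tropical geometry. Allamigeon, Gaubert and Skomra [1] reduced generic nonarchimedean SDP feasibility to inequalities for minors of orders one and two, and then to stochastic games. Their genericity condition concerns individual matrix entries, which in our SDPs are tied together. Blekherman, Rincón, Sinn, Vinzant and Yu [2] tropicalized the pseudo-moment cones of sets defined by pure binomial inequalities. Lemma 3.4 below is a quantitative version of the lifting arguments of these two papers, with control of kernels so that it can be iterated down to the minimal face. The use of midpoints of exponents goes back to Reznick's mediated sets [17].

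Section 2 describes the problem. The new method is given in Section 3 and applied to sign patterns in Section 4. Section 5 contains the negative results and Section 6 concluding remarks. The longer proofs are in the appendices.

### 1.1. Notation and symbols

We write $|\alpha|=\sum_i\alpha_i$ and $\mathbb N^n_r=\{\alpha\in\mathbb N^n\mid|\alpha|\le r\}$. The Euclidean norm is $\|\cdot\|$, the trace inner product is $\bullet$, and ri denotes relative interior. Sums of sets are Minkowski sums, and $2A=\{2\alpha\mid\alpha\in A\}$. The space of polynomials with support in $A$ is $\mathbb R_A[x]$.

Each $f_j=\sum_{\gamma\in F_j}c_{j,\gamma}x^\gamma$ is nonzero with support $F_j$. The exponents with positive and negative coefficients form $F_j^+$ and $F_j^-$, and these sets are the *sign pattern*. If $f_k=cx^{\mu_k}$ with $c>0$, we call $f_k$ a *monomial constraint*. The constant $1$, when it is used, is listed among the $f_j$. Inclusions between tuples of sets are componentwise.

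## 2. On the Problem and Its Minimal Face

### 2.1. The problem

Fix a finite set $F\subseteq\mathbb N^n$, the prescribed support of $f$, and a tuple $G^0=(G^0_1,\dots,G^0_m)$ of finite subsets of $\mathbb N^n$. *Lasserre's sets* of order $r$ are $G_j^0=\mathbb N^n_{r-\lceil\deg f_j/2\rceil}$. For a tuple $V$ of symmetric matrices $V_j$ indexed by $G_j^0$, put

$$\mathcal A(V)=\sum_{j=1}^m f_j\sum_{\alpha,\beta\in G_j^0}(V_j)_{\alpha,\beta}\,x^{\alpha+\beta}.$$

For $G\subseteq G^0$, let $\Phi(G)$ be the cone of tuples of positive semidefinite matrices $V_j$ vanishing outside $G_j\times G_j$. Let $\Delta(G)=\bigcup_j(F_j+G_j+G_j)$. With the monomial sets $G$, problem (1.1) becomes

$$\text{Find } V\in\Phi(G)\ \text{ subject to }\ \mathcal A(V)=f. \tag{2.1}$$

An *interior feasible solution* is a solution in $\operatorname{ri}\Phi(G)$. To treat all $f\in\mathbb R_F[x]$ together, define

$$\mathcal K=\{V\in\Phi(G^0)\mid\mathcal A(V)\in\mathbb R_F[x]\},\qquad\mathcal C=\mathcal A(\mathcal K),$$

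and let $\Phi^*$ be the smallest face of $\Phi(G^0)$ containing $\mathcal K$. We call $G$ *valid* if $\Phi^*\subseteq\Phi(G)$, and *complete* if $\Phi^*=\Phi(G)$. Thus a valid tuple loses no representation of any $f\in\mathbb R_F[x]$.

For $y\in\mathbb R^{\Delta(G)}$, extended by zero, let $L_y$ be the linear functional $x^\delta\mapsto y_\delta$. Put

$$H_{j,\gamma}(y)=(y_{\gamma+\alpha+\beta})_{\alpha,\beta\in G_j},\qquad M_j(y)=\sum_{\gamma\in F_j}c_{j,\gamma}H_{j,\gamma}(y).$$

Then $L_y(\mathcal A(V))=\sum_jM_j(y)\bullet V_j$ on $\Phi(G)$. We call $y$ a *certificate for $G$* if it vanishes on $F$ and $M_j(y)\succeq0$ for all $j$. The next lemma is standard convex analysis.

**Lemma 2.1**

*(a) If $G$ is valid and $y$ is a certificate for $G$, then $L_y\circ\mathcal A$ vanishes on $\Phi^*$.*

*(b) If every certificate $y$ for $G$ has $M_j(y)=0$ for all $j$, then $\Phi(G)\subseteq\Phi^*$.*

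*(c) If $f\in\operatorname{ri}\mathcal C$, then $f=\mathcal A(V)$ for some $V\in\operatorname{ri}\Phi^*$.*

*Proof:* (a) The functional is nonnegative on $\Phi(G)$ and zero on $\mathcal K$. Its zero set in $\Phi(G)$ is therefore a face containing $\mathcal K$.

(b) Among the tuples indexed by $G$, consider the subspace on which $\mathcal A(V)\in\mathbb R_F[x]$. Its orthogonal complement consists of the tuples $(M_j(y))_j$ with $y$ vanishing on $F$. This complement contains no nonzero positive semidefinite tuple. By separation, the subspace meets $\operatorname{ri}\Phi(G)$, so every face containing $\mathcal K$ contains $\Phi(G)$.

(c) We have $\operatorname{ri}\mathcal C=\mathcal A(\operatorname{ri}\mathcal K)$ by [18, Theorem 6.6], and $\operatorname{ri}\mathcal K\subseteq\operatorname{ri}\Phi^*$ by minimality. $\square$

Suppose that $G$ is complete. By (c), whenever (2.1) is feasible for $f\in\mathbb R_F[x]$, it has an interior feasible solution, unless $f$ lies on the relative boundary of the convex cone $\mathcal C$. "Almost every representable $f$" refers to Lebesgue measure on the span of $\mathcal C$. For a POP with objective $g$, one takes $0\in F$ and $f=g-\rho$.

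### 2.2. An assumption on the monomials of $f_1,\dots,f_m$

Every elimination step in this paper replaces $G$ by a tuple of the form

$$G[A]_j=\{\alpha\in G_j\mid F_j+2\alpha\subseteq A\},\qquad A\subseteq\mathbb N^n.$$

EEM looks for $\delta\in\Delta(G)\setminus F$ with two properties. First, every decomposition $\delta=\gamma+\alpha+\beta$ with $\gamma\in F_j$ and $\alpha,\beta\in G_j$ has $\alpha=\beta$. Second, the coefficients $c_{j,\gamma}$ of these decompositions all have the same sign. It then replaces $G$ by $G[\Delta(G)\setminus\{\delta\}]$.

We denote the output of a run of EEM from $G^0$ by $\overline G$. This tuple is valid [20, Lemma 2.3], as one also sees from Lemma 2.1(a) with $y$ equal to plus or minus the unit vector at $\delta$.

**Assumption 2.2** *For every $j$ and $\gamma\in F_j$, there are a monomial constraint $f_k$ and $\nu\in\mathbb N^n$ such that $\gamma=\mu_k+2\nu$ and $\nu+G_j^0\subseteq G_k^0$.*

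For Lasserre's sets the inclusion is automatic, because $|\nu|+\lceil|\mu_k|/2\rceil=\lceil|\gamma|/2\rceil\le\lceil\deg f_j/2\rceil$. With these sets, the assumption holds for linear and separable constraints as soon as $1,x_1,\dots,x_n$ are among the $f_j$. For any POP over the nonnegative orthant, it holds after the monomials of the constraints are appended as redundant constraints. This changes the relaxation, but can only tighten it.

Under Assumption 2.2, fix $k$ and $\nu$ for each $(j,\gamma)$. Call $G$ *compatible* if all the inclusions $\nu+G_j\subseteq G_k$ hold.

**Lemma 2.3** *Let $G$ be compatible.*

*(a) Every $G[A]$ is compatible.*

*(b) If $y$ is a certificate for $G$, then every $H_{j,\gamma}(y)$ is positive semidefinite.*

*(c) $\mathcal A$ maps the span of $\Phi(G)$ onto $\mathbb R_{\Delta(G)}[x]$.*

*Proof:* All three claims follow from $\gamma+\alpha+\beta=\mu_k+(\nu+\alpha)+(\nu+\beta)$. If $\alpha\in G[A]_j$, then $\mu_k+2(\nu+\alpha)\in A$, which gives (a). The matrix $H_{j,\gamma}(y)$ is a positive multiple of a principal submatrix of $M_k(y)$, which gives (b). Each $x^{\gamma+\alpha+\beta}$ is produced by one symmetric entry of $V_k$, which gives (c). $\square$

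## 3. An Extension of EEM

EEM examines one exponent at a time. We examine weighted sets of exponents, and we use the orders of magnitude $v_{j,\gamma}=\lfloor\log_2|c_{j,\gamma}|\rfloor$.

**Definition 3.1** *Let $\lambda\in\mathbb Z$. A $\lambda$-weight for $G$ is a function $h:\Delta(G)\to\mathbb R\cup\{-\infty\}$ which equals $-\infty$ on $F\cap\Delta(G)$ and satisfies, for all $j$ and $\alpha,\beta\in G_j$,*

$$2h(\gamma+\alpha+\beta)\le h(\gamma+2\alpha)+h(\gamma+2\beta)\qquad(\gamma\in F_j), \tag{3.1}$$

$$\lambda+v_{j,\gamma}+h(\gamma+2\alpha)\le\max_{\eta\in F_j^+}\big(v_{j,\eta}+h(\eta+2\alpha)\big)\qquad(\gamma\in F_j^-). \tag{3.2}$$

*Here $\max\emptyset=-\infty$. The support $\operatorname{supp}h$ is the set where $h$ is finite.*

The pointwise maximum of two $\lambda$-weights is a $\lambda$-weight. Hence there is a largest support.

**Algorithm 3.2** (Weighted elimination)

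**Step 1** *Set $G=G^0$.*

**Step 2** *If every $\lambda$-weight for $G$ has empty support, return $G(\lambda):=G$.*

**Step 3** *Otherwise take a $\lambda$-weight $h$ with nonempty support, replace $G$ by $G[\Delta(G)\setminus\operatorname{supp}h]$, and go to Step 2.*

By (3.1), each execution of Step 3 deletes a monomial. Put

$$q=\max_j\#F_j,\qquad R=\max_{\delta\in\Delta(G^0)}\|\delta\|^2,\qquad\Lambda=3+\lceil\log_2q\rceil+R\lceil\log_2(6n)\rceil .$$

For Lasserre's sets, $R\le4r^2$. We call the coefficient vector $c=(c_{j,\gamma})$ *regular* if, for every $G\subseteq G^0$, the support of each $(-\Lambda)$-weight is also the support of a $\Lambda$-weight.

A facial reduction step for $\mathcal A(V)=f$ takes $y$ such that $L_y(f)=0$ and $L_y\circ\mathcal A\ge0$ on the current face, and intersects that face with $\ker(L_y\circ\mathcal A)$. The *singularity degree* is the least number of steps leading from $\Phi(G^0)$ to the smallest face that contains all solutions.

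**Theorem 3.3** *The output $G(\lambda)$ does not depend on the choices in Step 3 and is nondecreasing in $\lambda$. The tuple $G(\Lambda)$ is valid. Under Assumption 2.2 the following also hold.*

*(a) For all coefficients,*

$$\Phi(G(-\Lambda))\subseteq\Phi^*\subseteq\Phi(G(\Lambda))\subseteq\Phi(\overline G).$$

*(b) If $G(-\Lambda)=G(\Lambda)$, which is the case when $c$ is regular, then $G(\Lambda)$ is complete. For every $f\in\operatorname{ri}\mathcal C$, SDP (2.1) with $G=G(\Lambda)$ then has an interior feasible solution, and its equations, indexed by $\Delta(G)$, are linearly independent.*

*(c) Let $c$ be regular and let $f\in\operatorname{ri}\mathcal C$ have support exactly $F$. If $\lambda=\Lambda$ and Step 3 always uses the largest support, then the number of its executions equals the singularity degree.*

*(d) There are finitely many linear forms $\ell_i$ of $\ell^1$-norm one, depending only on $F$, $G^0$ and the sign pattern, such that $c$ is regular whenever*

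$$\big|\ell_i\big((\log_2|c_{j,\gamma}|)_{j,\gamma}\big)\big|>\Lambda+1\quad\text{for all }i.$$

By (d), if the numbers $\log_2|c_{j,\gamma}|$ are drawn independently and uniformly from $[-L,L]$, with all other data fixed, then $c$ is regular with probability $1-O(1/L)$. For a given instance, the equality in (b) can be checked without knowing the forms $\ell_i$.

The theorem is proved in Appendix B. It rests on the following lemma, proved in Appendix A.

**Lemma 3.4**

*(a) If $G$ is compatible and $y$ is a certificate for $G$, then $\log_2|y|$ is a $(-\Lambda)$-weight for $G$.*

*(b) Let $h$ be a $\Lambda$-weight for any $G\subseteq G^0$. Then $y_\delta=2^{h(\delta)}(6n)^{\|\delta\|^2}$ defines a certificate for $G$, and*

$$\Phi(G)\cap\ker(L_y\circ\mathcal A)=\Phi\big(G[\Delta(G)\setminus\operatorname{supp}h]\big).$$

The matrices $M_j(y)$ in (b) are scaled diagonally dominant, so these steps are also admissible in the second-order cone variant of [15]. Theorem 3.3 shows when such steps reach the minimal face. The next result, proved in Appendix C, finds them without semidefinite or second-order cone programming.

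**Proposition 3.5** *Let the coefficients be rational and let $G^0$ be listed explicitly. Algorithm 3.2, with largest supports, runs in polynomial time given an oracle for the states of nonnegative value in turn-based stochastic mean-payoff games. If $\#F_j^+\le1$ for all $j$, it runs in polynomial time without an oracle.*

The recent preprint [13] gives a quasipolynomial algorithm for this oracle, which would make Algorithm 3.2 quasipolynomial in general. None of our proofs uses that result.

**Example 3.6** Let $(f_1,\dots,f_5)=(1,\ x_1,\ x_2,\ \tau x_1-x_2,\ \tau x_2-x_1)$ with $\tau\ge2^\Lambda$. Take $F=\mathbb N^2_1$ and Lasserre's sets of order $r\ge2$.

EEM deletes the monomials of degree $r$ from $G_1^0$. After that, every exponent in $\Delta(G)\setminus F$ other than $(2r-1,0)$ and $(0,2r-1)$ occurs off the diagonal of $M_1$, $M_2$ or $M_3$. These two exponents occur with both signs. So EEM stops with five blocks of order $r(r+1)/2$.

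The diagonal variant of [15] cannot continue from here. A certificate with diagonal matrices is supported on those two exponents, where $f_2,f_3$ make it nonnegative and $f_4,f_5$ make it nonpositive.

In contrast, let $h=0$ on the exponents of largest degree in $\Delta(G)$ and $h=-\infty$ elsewhere. This is a $\Lambda$-weight as long as that degree is at least two. Hence $G(\Lambda)=(\{0\},\dots,\{0\})$, and (2.1) becomes a linear program in five variables. This agrees with the degree bound given by the theory of stable quadratic modules [12].

## 4. An Application to Sign Patterns

We now ask what can be decided without the magnitudes of the coefficients. Let $\Delta_+(G)$ be the union of the sets $\mu_k+2G_k$ over the monomial constraints. Let $A(G)$ be the smallest set $A\subseteq\Delta(G)$ obeying three rules.

- **(R1)** $F\cap\Delta(G)\subseteq A$.
- **(R2)** If $f_k$ is a monomial constraint, $\alpha,\beta\in G_k$ and $\mu_k+2\alpha\in A$, then $\mu_k+\alpha+\beta\in A$.
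- **(R3)** If $\alpha\in G_j$, $F_j^++2\alpha\subseteq A$ and $F_j^-+2\alpha\subseteq A\cup\Delta_+(G)$, then $F_j^-+2\alpha\subseteq A$.

**Algorithm 4.1** *Starting from $G^0$, replace $G$ by $G[A(G)]$ until it no longer changes. Return $\underline G:=G$.*

This takes polynomial time and reads only $F$, $G^0$ and the sign pattern. Its nested iteration is the one used for almost-sure reachability in games [4].

**Theorem 4.2**

*(a) For arbitrary constraints, $\Phi(\underline G)\subseteq\Phi^*\subseteq\Phi(\overline G)$. In particular, $\overline G$ is complete if $\underline G=\overline G$.*

*(b) Under Assumption 2.2 both bounds are attained. If all negative coefficients are multiplied by $2^t$ with $t\in\mathbb Z$, then $\Phi^*=\Phi(\underline G)$ for all sufficiently negative $t$, and $\Phi^*=\Phi(\overline G)$ for all sufficiently large $t$.*

*(c) Under Assumption 2.2, $\overline G$ is the smallest tuple that is valid for all coefficients with the given sign pattern. It is complete for all of them if and only if $\underline G=\overline G$.*

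For many sign patterns there are no exceptional coefficients. Call the sign pattern *separated* if some $w\in\mathbb R^n$ satisfies

$$w^T\gamma>w^T\eta\qquad\text{for all } j,\ \gamma\in F_j^-,\ \eta\in F_j^+ .$$

**Theorem 4.3** *Suppose that Assumption 2.2 holds and the sign pattern is separated. Then every $c$ is regular, and $\underline G=G(\Lambda)=\overline G$ is complete. For $f\in\operatorname{ri}\mathcal C$ with support $F$, the singularity degree equals the number of changes made by Algorithm 4.1.*

Both theorems are proved in Appendix D.

The vector $w=(1,\dots,1)$ separates any mixture of monomial constraints, bounds $x_i\le u_i$ with $u_i>0$, complementarity constraints $x_ix_l\le0$, and packing constraints $p(x)\le1$. Here $p$ has nonnegative coefficients and $p(0)=0$. The vector $-w$ separates monomial constraints together with covering constraints $p(x)\ge1$. The case $m=1$, $f_1=1$ of [8] is included as well.

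Theorem 4.2(a) is also useful when Assumption 2.2 fails.

**Example 4.4** Let the constraints include $1$, $x_i$ and $1-x_i$ for all $i$. Take Lasserre's sets and $0\in F\subseteq\mathbb N^n_{2r-1}$. Suppose that any two constraints of even degree whose leading exponents in the graded lexicographic order agree modulo 2 have leading coefficients of the same sign. This is Assumption 5.1 of [20], imposed on even degrees only. We claim that $\overline G$ is complete.

Put $B_j=\{\alpha\in G_j^0\mid\deg f_j+2|\alpha|\le2r-1\}$. If $\Delta(G)$ contains an exponent of degree $2r$, then EEM can use the largest one in this order. Hence $\overline G\subseteq B$.

Suppose that $A(B)\supseteq\mathbb N^n_{2k}$ with $k\le r-1$. This holds for $k=0$ by (R1). Rule (R3) for $1-x_i$ gives $e_i+2\alpha\in A(B)$ whenever $|\alpha|=k$. Rule (R2) then gives $e_i+\alpha+\beta\in A(B)$ for all $|\beta|\le r-1$. By induction, $A(B)=\mathbb N^n_{2r-1}=\Delta(B)$. Lemma D.1 below yields $\Phi(B)\subseteq\Phi^*$, so $\overline G=B$ is complete.

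This covers Lasserre's relaxations of order $r\ge2$ of the test family (4.4) in [20], whenever the matrices $Q_i$ there have nonzero $(1,1)$ entries.

## 5. Limits of the Elimination of Monomials

Without Assumption 2.2, there may be no complete tuple for any choice of coefficients.

**Example 5.1** Let $f_1=ax_1+b$ and $f_2=cx_2$ with $abc\ne0$. Use the monomials $1,x_2,x_1x_2$ for $\sigma_1$ and $1,x_1$ for $\sigma_2$. Let $F=\{\delta\in\Delta(G^0)\mid\delta_2\ne1\}$.

The terms linear in $x_2$ show that $f_1$ divides $\sigma_2$. As $\sigma_2$ is a nonnegative quadratic, it is a multiple of $f_1^2$. A nonzero multiple occurs, since

$$f_1(1-f_1f_2)^2+f_2\cdot2f_1^2=f_1+f_1^3f_2^2.$$

So the second block of $\Phi^*$ is the ray of the Gram matrix of $f_1^2$, and $\Phi^*$ is not of the form $\Phi(G)$.

There are computational obstacles too.

**Theorem 5.2** *Let $f_1=1$ and $F=\{0\}$, and take Lasserre's sets of order $r$.*

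*(a) Without Assumption 2.2, it is NP-hard to decide whether a given monomial occurs in a given multiplier of some representation, for some coefficients with a given sign pattern. This holds for $r=2$.*

*(b) Without Assumption 2.2, it is coNP-hard to decide whether $\overline G$ is complete for all coefficients with a given sign pattern. This holds for linear constraints and $r=1$.*

*(c) Even under Assumption 2.2 and for $r=1$, deciding whether $\Phi^*=\Phi(G^0)$ for given rational coefficients is at least as hard as deciding whether a rational space of symmetric matrices contains no nonzero positive semidefinite matrix.*

The proof is in Appendix E. Part (b) adapts known hardness arguments for sign-solvability and autarkies [7, 9].

## 6. Concluding Remarks

Under Assumption 2.2, deleting monomials is a complete facial reduction for regular coefficients, and hence for all coefficients with a separated sign pattern. Under the same assumption, EEM is the best deletion rule based on supports and signs.

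The results concern $f\in\operatorname{ri}\mathcal C$. A polynomial on the boundary of $\mathcal C$ may need further reduction. Also, $\Lambda$ is large, so the slabs of Theorem 3.3(d) contain many well-scaled instances, and Theorems 4.2 and 4.3 are the more useful statements for those. By Theorem 5.2(c), an efficient exact method for all coefficients would solve homogeneous semidefinite feasibility, for which we know no polynomial-time algorithm. We do not know the best possible value of $\Lambda$, and we have not tested the algorithms numerically.

## A. A Proof of Lemma 3.4

(a) By Lemma 2.3(b), every $H_{j,\gamma}(y)$ is positive semidefinite. Its minors of order two give (3.1), and $y\ge0$ on $F_j+2G_j$. For $\gamma\in F_j^-$, the inequality $M_j(y)_{\alpha,\alpha}\ge0$ therefore gives

$$2^{v_{j,\gamma}}y_{\gamma+2\alpha}\le\sum_{\eta\in F_j^+}c_{j,\eta}y_{\eta+2\alpha}\le2q\max_{\eta\in F_j^+}2^{v_{j,\eta}}y_{\eta+2\alpha},$$

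where an empty maximum is read as $0$. Since $2q\le2^\Lambda$, this is (3.2) for $\lambda=-\Lambda$.

(b) Put $\kappa=6n$. The vector $y$ vanishes on $F$. Write $H=H_{j,\gamma}(y)$, and let $D=D_{j,\gamma}$ be its diagonal part. From (3.1) and the identity

$$\|\gamma+2\alpha\|^2+\|\gamma+2\beta\|^2=2\|\gamma+\alpha+\beta\|^2+2\|\alpha-\beta\|^2$$

we obtain

$$0\le H_{\alpha,\beta}\le\kappa^{-\|\alpha-\beta\|^2}\sqrt{H_{\alpha,\alpha}H_{\beta,\beta}}. \tag{A.1}$$

Moreover,

$$\sum_{u\in\mathbb Z^n\setminus\{0\}}\kappa^{-\|u\|^2}\le\Big(1+\frac2{\kappa-1}\Big)^n-1\le e^{2/5}-1<\frac12 .$$

Hence, for every vector $z$,

$$|z^T(H-D)z|\le\sum_{\alpha\ne\beta}\kappa^{-\|\alpha-\beta\|^2}\,\frac{H_{\alpha,\alpha}z_\alpha^2+H_{\beta,\beta}z_\beta^2}2\le\frac12z^TDz .$$

Thus $\frac12D\preceq H\preceq\frac32D$, and

$$M_j(y)\succeq Z_j:=\frac12\sum_{\eta\in F_j^+}c_{j,\eta}D_{j,\eta}-\frac32\sum_{\gamma\in F_j^-}|c_{j,\gamma}|D_{j,\gamma}.$$

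Fix $\alpha\in G_j$ and put $\omega=\max_{\eta\in F_j^+}2^{v_{j,\eta}+h(\eta+2\alpha)}$, with $\omega=0$ if $F_j^+=\emptyset$. For $\gamma\in F_j^-$, inequality (3.2) gives $|c_{j,\gamma}|y_{\gamma+2\alpha}\le2\kappa^R2^{-\Lambda}\omega$. Since $2^\Lambda\ge8q\kappa^R$,

$$(Z_j)_{\alpha,\alpha}\ge\frac\omega2-3q\kappa^R2^{-\Lambda}\omega\ge\frac\omega8 .$$

The matrix $Z_j$ is diagonal, so $M_j(y)\succeq0$.

Let $G'=G[\Delta(G)\setminus\operatorname{supp}h]$. By (3.2), $\omega=0$ holds exactly when $h=-\infty$ on all of $F_j+2\alpha$, that is, when $\alpha\in G'_j$. For these $\alpha$, row $\alpha$ of $M_j(y)$ vanishes by (A.1). For all other $\alpha$ we have $(Z_j)_{\alpha,\alpha}>0$. So the kernel of $M_j(y)$ is spanned by the unit vectors indexed by $G_j'$, which proves the claim. $\square$

## B. A Proof of Theorem 3.3

Call $B\subseteq G^0$ *$\lambda$-reduced* if all its $\lambda$-weights have empty support. If $B\subseteq G$, a $\lambda$-weight $h$ for $G$ restricts to a $\lambda$-weight for $B$. If $B$ is also $\lambda$-reduced, then $h=-\infty$ on $\Delta(B)$, so Step 3 deletes nothing from $B$. Therefore every run returns the largest $\lambda$-reduced tuple.

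For $\lambda\le\lambda'$, every $\lambda'$-weight is a $\lambda$-weight. This gives $G(\lambda)\subseteq G(\lambda')$. Validity of $G(\Lambda)$ follows by induction from Lemmas 3.4(b) and 2.1(a).

From now on Assumption 2.2 holds. All iterates of EEM and of Algorithm 3.2 are then compatible, by Lemma 2.3(a).

(a) By Lemma 3.4(a), the only certificate for $G(-\Lambda)$ is zero. Lemma 2.1(b) gives the first inclusion. The second is the validity of $G(\Lambda)$.

For the third, let EEM use the exponent $\delta$ at a compatible $G$. Then $\delta\in\mu_k+2G_k$ for some monomial constraint $f_k$, so the common sign at $\delta$ is positive. Put $h(\delta)=0$ and $h=-\infty$ elsewhere. The left side of (3.1) is finite only if $\alpha=\beta$, and the left side of (3.2) is never finite. So $h$ is a $\lambda$-weight for every $\lambda$. A run of EEM is thus the beginning of a run of Algorithm 3.2, and

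$$G(\lambda)\subseteq\overline G\quad\text{for all }\lambda. \tag{B.1}$$

(b) If $c$ is regular, then $G(\Lambda)$ is $(-\Lambda)$-reduced, so $G(-\Lambda)=G(\Lambda)$. The remaining claims follow from (a) and Lemmas 2.1(c) and 2.3(c).

(c) Let $G^0,\dots,G^s=G(\Lambda)$ be the iterates, and let $S_i$ be the largest support of a $\Lambda$-weight for $G^i$. By (b), $f=\mathcal A(V)$ with $V\in\operatorname{ri}\Phi(G^s)$. So the smallest face containing all solutions is $\Phi^*=\Phi(G^s)$, and Lemma 3.4(b) reaches it in $s$ steps.

For the lower bound, note that $F\subseteq\Delta(G^s)$ because $f$ has support $F$. By Lemma 2.3(c), perturbing $V$ shows that $f$ is an interior point of $\mathcal C$ in $\mathbb R_F[x]$.

Consider any facial reduction sequence. Suppose that its current face contains $\Phi(G^i)$ with $i<s$, and let $y$ define the next step. The current face contains $\mathcal K$, so $L_y\ge0$ on $\mathcal C$. Since $L_y$ vanishes at the interior point $f$, the vector $y$ vanishes on $F$. Its restriction to $\Delta(G^i)$ is therefore a certificate for $G^i$.

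By Lemma 3.4(a) and regularity, this restriction vanishes outside $S_i$. By (3.1), the set $\Delta(G^{i+1})$ is disjoint from $S_i$. Hence the next face contains $\Phi(G^{i+1})$. By induction, the face after $i<s$ steps contains $\Phi(G^i)\supsetneq\Phi^*$.

(d) Regard $v=(v_{j,\gamma})$ as a real vector. For $G\subseteq G^0$ and $S\subseteq\Delta(G)\setminus F$, let $\Omega(G,S)$ be the set of $v$ for which (3.1) and (3.2), with $\lambda=0$, have a solution with support $S$.

Once $S$ is fixed, an inequality with an infinite side is true or false independently of $v$. Each remaining inequality becomes homogeneous and linear in $(v,h|_S)$ after one finite term is selected in its maximum. Projecting to $v$ shows that $\Omega(G,S)$ is a finite union of polyhedral cones. Let the $\ell_i$ be the normalized nonzero forms in inequality descriptions of all these cones, over all $G$ and $S$.

Let $\chi$ be the indicator vector of the pairs $(j,\gamma)$ with $\gamma\in F_j^-$. A $\lambda$-weight for $v$ is the same as a $0$-weight for $v+\lambda\chi$. Both points $v\pm\Lambda\chi$ lie within $\ell^\infty$-distance $\Lambda+1$ of $(\log_2|c_{j,\gamma}|)$. Under the hypothesis of (d), each $\ell_i$ has the same sign at the two points. They therefore belong to the same sets $\Omega(G,S)$, so $c$ is regular. $\square$

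## C. A Proof of Proposition 3.5

It suffices to compute the largest support of a $\lambda$-weight for $G$. We use a game of the type introduced in [1], played on a set $S\subseteq\Delta(G)\setminus F$. At $\delta\in S$, player Min chooses a move of one of two kinds.

1. She chooses $\delta=\gamma+\alpha+\beta$ with $\gamma\in F_j$ and $\alpha,\beta\in G_j$, where $\alpha=\beta$ is allowed. A fair coin selects $\gamma+2\alpha$ or $\gamma+2\beta$ as the next state. The reward is $0$.
2. She chooses $\delta=\gamma+2\alpha$ with $\gamma\in F_j^-$ and $\alpha\in G_j$. Player Max selects the next state $\eta+2\alpha\in S$ with $\eta\in F_j^+$, and receives $v_{j,\eta}-v_{j,\gamma}-\lambda$.

A move of the first kind always exists. Call $\delta$ *blocked* if some move of the first kind can leave $S$, or if some move of the second kind leaves Max no choice.

Start with $S=\Delta(G)\setminus F$. Delete blocked states until none remain, then solve the game on $S$ and delete the states of negative value. Repeat until $S$ is stable. At most $\#\Delta(G)$ games are solved.

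The support of a $\lambda$-weight $h$ always stays in $S$. Indeed, by (3.1) and (3.2), none of its points is blocked. If Max selects a maximizer in (3.2), the play remains in $\operatorname{supp}h$. The accumulated reward plus $h$ at the current state is then a submartingale with bounded increments, so the mean payoff is nonnegative.

Conversely, all states of the final $S$ have nonnegative value. Fix a positional strategy of Max which is optimal from every state [11]. Consider the following linear system in $h\in\mathbb R^S$, with one inequality for each move of Min at each state $\delta$:

$$h(\delta)\le\text{reward}+\mathbb E\,h(\text{next state}).$$

If this system were infeasible, Farkas' lemma would give a stationary probability distribution on the moves with negative expected reward. By following it, Min would obtain a negative mean payoff from some state, a contradiction. A solution, extended by $-\infty$, is a $\lambda$-weight with support $S$.

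If $\#F_j^+\le1$ for all $j$, then Max never has more than one choice. Each game is a Markov decision process, whose values are found by linear programming [16, Chapter 9]. $\square$

## D. Proofs of Theorem 4.2 and Theorem 4.3

**Lemma D.1** *For arbitrary constraints, $G[A(G)]=G$ implies $\Phi(G)\subseteq\Phi^*$.*

*Proof:* Let $y$ be a certificate for $G$. Its zero set obeys (R1) by definition. It obeys (R2), because a zero diagonal entry of $M_k(y)\succeq0$ forces a zero row. It obeys (R3), because $y\ge0$ on $\Delta_+(G)$ and $M_j(y)_{\alpha,\alpha}\ge0$. So $y$ vanishes on $A(G)$, which contains every $F_j+2G_j$. Thus each $M_j(y)$ has zero diagonal and is zero. Now apply Lemma 2.1(b). $\square$

*Proof of Theorem 4.2:* Part (a) follows from Lemma D.1 and the validity of $\overline G$. For (b), put $\theta=\max v_{j,\gamma}-\min v_{j,\gamma}$.

First let $\lambda\le-\theta$, and let $G$ be compatible. The set where a $\lambda$-weight equals $-\infty$ obeys (R1)–(R3), so it contains $A(G)$. By compatibility, (R2) and (R3) give, for $\gamma\in F_j$ and $\alpha,\beta\in G_j$,

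$$\gamma+2\alpha\in A(G)\ \Rightarrow\ \gamma+\alpha+\beta\in A(G),\qquad F_j^++2\alpha\subseteq A(G)\ \Rightarrow\ F_j+2\alpha\subseteq A(G).$$

Hence the function equal to $-\infty$ on $A(G)$ and $0$ elsewhere is a $\lambda$-weight, and it has the largest support. So Algorithm 4.1 is Algorithm 3.2 with largest supports, and $G(\lambda)=\underline G$.

Next let $\lambda>\theta$. Suppose that $\overline G$ has a $\lambda$-weight $h$ with nonempty support. Among the maximizers of $h$, choose $\delta$ of largest norm. Then $\delta\notin F$.

If $\delta=\gamma+\alpha+\beta$ with $\gamma\in F_j$ and distinct $\alpha,\beta\in\overline G_j$, then (3.1) makes both $\gamma+2\alpha$ and $\gamma+2\beta$ maximizers. One of them has larger norm than $\delta$, which is impossible. Since EEM has stopped, both signs must then occur at $\delta$. So $\delta=\gamma+2\alpha$ with $\gamma\in F_j^-$ and $\alpha\in\overline G_j$. Now (3.2) requires a point where $h$ exceeds $h(\delta)$, a contradiction. Thus $\overline G$ is $\lambda$-reduced, and (B.1) gives $G(\lambda)=\overline G$.

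Multiplying the negative coefficients by $2^t$ has the same effect on Definition 3.1 as adding $t$ to $\lambda$, and it leaves $\Lambda$ unchanged. By Theorem 3.3(a), the new minimal face lies between $\Phi(G(t-\Lambda))$ and $\Phi(G(t+\Lambda))$. This proves (b). Part (c) follows from (a) and (b). $\square$

*Proof of Theorem 4.3:* Scale $w$ so that $w^T(\gamma-\eta)\ge1$ for all $j$, $\gamma\in F_j^-$ and $\eta\in F_j^+$. If $h$ is a $\lambda$-weight and $t\in\mathbb N$, then $h(\delta)-t\,w^T\delta$ is a $(\lambda+t)$-weight with the same support. So the supports of $\lambda$-weights do not depend on $\lambda$, and $c$ is regular.

The iterates of Algorithm 3.2 with largest supports are therefore the same for all $\lambda$. By the preceding proof, they are the iterates of Algorithm 4.1, and they end at $\overline G$. Theorem 3.3(b) and (c) give the remaining claims. $\square$

## E. A Proof of Theorem 5.2

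For (a) and (b), take a CNF formula with nonempty clauses $C_1,\dots,C_s$, where $s\ge1$ and no clause contains a variable twice. Write a literal as $(i,\epsilon)$ with $\epsilon=\pm1$.

(a) Use variables $u_i,w_i,t_k,z$ and the sign pattern of the constraints

$$1,\quad g_i=u_i-a_iw_i,\quad g_i'=w_i-b_iu_i,\quad(z-\epsilon u_i)t_k^2\ \ \big((i,\epsilon)\in C_k\big),\quad f_m=-z\sum_kt_k^2,$$

where $a_i,b_i>0$. For $r=2$ the cubic constraints have constant multipliers. We ask whether $\sigma_m>0$ is possible.

Suppose that $(\epsilon_i)$ satisfies the formula. Take $a_i=1$ and $b_i=1-\epsilon_i/2$, so that $g_i+g_i'=\epsilon_iu_i/2$. In each $C_k$ choose a true literal, with variable $i=i(k)$. Then

$$0=f_m+\sum_k\Big((z-\epsilon_iu_i)t_k^2+2t_k^2(g_i+g_i')\Big)$$

is a representation with $\sigma_m=1$.

Conversely, suppose that a constant is represented with $\sigma_m>0$ for some coefficients with these signs. After rescaling, $g_i$ and $g_i'$ have the displayed form. All summands other than $\sigma_1$ have degree at most three, so $\deg\sigma_1\le2$.

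The coefficient of $zt_k^2$ shows that the constraint of some literal $(i,\epsilon)\in C_k$ has a positive multiplier. Let $\xi,\xi'\ge0$ be the coefficients of $t_k^2$ in the multipliers of $g_i$ and $g_i'$. The coefficients of $w_it_k^2$ and $u_it_k^2$ give $\xi'=a_i\xi$ and $\epsilon(\xi-b_i\xi')>0$. Hence $\epsilon(1-a_ib_i)>0$. So the signs of the numbers $1-a_ib_i$, with zeros assigned arbitrarily, satisfy every clause.

(b) Use the sign pattern of the constraints

$$1,\qquad z+u_i,\qquad z-u_i,\qquad\sum_{(i,\epsilon)\in C_k}\epsilon u_i-z .$$

Every variable occurs with both signs, so $\overline G=(\{0\},\dots,\{0\})$. A certificate for $\overline G$ is a solution $(u,z)$ of the homogeneous linear inequalities. The constraints with the signs of $z\pm u_i$ vanish together only at the origin. By Lemma 2.1(a) and (b), $\overline G$ is complete exactly when there is no nonzero solution.

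A nonzero solution has $z>0$, and then the signs of $u$ satisfy every clause. Conversely, a satisfying assignment $u$ with $z=1$ is a solution once the true literals in the clause constraints receive large coefficients. So $\overline G$ is complete for all coefficients if and only if the formula is unsatisfiable.

(c) Let $\mathcal L$ be a rational space of symmetric $p\times p$ matrices, and let $J$ be the all-ones matrix. Put

$$Y(X)=\begin{pmatrix}(\operatorname{tr}X)J+X&(\operatorname{tr}X)J-X\\(\operatorname{tr}X)J-X&(\operatorname{tr}X)J+X\end{pmatrix}.$$

This map is linear and injective, and $Y(X)$ is congruent to $\operatorname{diag}((\operatorname{tr}X)J,X)$. Thus $Y(X)\succeq0$ if and only if $X\succeq0$. In that case all entries of $Y(X)$ are nonnegative.

Let $n=2p$. Take the constraints $1$, $x_ix_l$ for $i<l$, and $\pm x^TQx$, where $Q$ runs through a rational basis of $Y(\mathcal L)^\perp$. Assumption 2.2 holds. A certificate for $G^0$ vanishes in degrees zero and one. Its entries of degree two form a positive semidefinite, entrywise nonnegative matrix in $Y(\mathcal L)$, and every such matrix gives a certificate. By Lemma 2.1(a) and (b), $\Phi^*=\Phi(G^0)$ if and only if $\mathcal L$ contains no nonzero positive semidefinite matrix. $\square$
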